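# Scalable leader-follower synchronization of partially actuated parabolic networks by one graph-independent boundary controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ identical linear reaction–diffusion equations on an interval, coupled in the domain through an undirected graph. Only some followers have a boundary actuator and measure their boundary error with respect to the leader. We construct one linear time-varying controller, independent of the graph and of the coupling gain, that synchronizes every such network which centralized control can synchronize. Its copies share a clock but exchange no data. For fixed agent and coupling parameters and unweighted graphs of bounded average degree, any actuated set that permits synchronization can be enlarged by at most $\varepsilon N$ nodes so that the bounds on overshoot, decay rate and control effort do not depend on $N$. If the Laplacian spectral distributions of such graphs converge, an arbitrarily small actuated fraction suffices exactly when the limit has no atom in the unstable band. Time variation is necessary: a finite-dimensional linear time-invariant controller that serves both a large ring and a large torus of unstable agents needs a fixed positive actuated fraction.

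## I. Introduction

### A. Background and contributions

Synchronization of identical linear agents is well understood when each agent has its own controller [2]. Results of this type exist for boundary-actuated partial differential equations, including diffusion equations [3], semilinear systems [4] and parabolic agents with disturbances [5].

Kabalan, Ferrante, Casadei, Cristofaro and Prieur [1] studied a harder situation. Only $s$ of the $N$ parabolic followers are actuated, and the others are reached through in-domain coupling. Each actuated follower feeds back the mean of its own error. On a connected graph, they obtained synchronization when the reaction coefficient satisfies $\alpha<s\pi^2/(4N)$ and the coupling gain is chosen, depending on the graph, large enough. They left the role of the topology for future work. Their condition raises a basic question: for a given coupling gain, what fraction of a large network must be actuated, and what is lost by using identical local controllers that do not know the graph?

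For one network under centralized control, stabilizability is decided by the Fattorini–Hautus test [6], [8]. Its form for coupled heat equations involves resonances between spatial and coupling eigenvalues [7]. For finite-dimensional networks, the role of eigenvalue multiplicities is emphasized in [11]. These tests give no bounds as $N$ grows. Pasqualetti, Zampieri and Bullo [9] showed, for stable symmetric networks, that bounded control energy requires a number of actuators proportional to $N$; see also the survey [10]. Their positive result actuates all boundary nodes of a partition into clusters, so it does not give bounded energy from a small fraction of an expander.

We obtain four results for the model of [1] with a common coupling gain.

i) One linear controller, depending only on $\alpha$, synchronizes every network that can be synchronized at all. It needs a common clock, but no communication. Its performance is uniform over any family on which the centralized quadratic cost is bounded (Theorem 1).

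ii) For $\alpha>0$, no finite-dimensional linear time-invariant controller with the same measurement has this property (Theorem 2).

iii) On unweighted graphs of bounded average degree, adding at most $\varepsilon N$ actuators turns synchronizability into a size-independent estimate (Theorem 3). Expanders, hubs and resonances are allowed.

iv) For such graphs, the critical actuated fraction is the one dictated by the Fattorini–Hautus test. When a limiting Laplacian spectral measure exists, this fraction lies between its largest atom and its total atomic mass in the unstable band (Theorem 4). On tori and on regular graphs of growing girth it is zero, however unstable the agents and however weak the coupling.

Several ideas are borrowed. Time-varying feedback was used for decentralized control in [12] and for simultaneous stabilization in [13]. Shaped hold functions come from [14], and running through a sequence of controllers is reminiscent of [15]. We use spectral windows as in [16], and Theorem 2 is in the spirit of parity interlacing [17]. The placement argument uses Lück's determinant bound [18], [19] and the column selection method of [20], [21].

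Section II sets up the problem. Section III treats the controller, and Section IV treats actuator placement. Examples follow in Section V, and Section VI concludes.

### B. Preliminaries

*1) Notation.* The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the norm of $\mathcal H=\mathbf L^2(0,1;\mathbb R^N)$ or an operator norm. We write $\mathbf H^k=\mathbf H^k(0,1;\mathbb R^N)$. For $S\subset\mathcal V=\{1,\dots,N\}$, $P_S$ is the coordinate projection onto $S$. For a quadratic form $W$, the inequality $W\ge c$ means $W(\xi)\ge c|\xi|^2$ for all $\xi$. Eigenvalues are counted with multiplicity.

*2) Graph theory.* Graphs are simple, undirected and unweighted, with node set $\mathcal V$ and Laplacian $L$. They need not be connected. The graph of a symmetric matrix $Z$ joins $i\ne j$ when $Z_{ij}\ne0$, and $X^{[k]}$ is the set of nodes within distance $k$ of $X$. For an integer $D\ge1$, we call $Z$ *$D$-bounded* if it is symmetric, has integer entries, and has absolute row sums at most $D$. Then $\|Z\|\le D$ and $|X^{[k]}|\le(D+1)^k|X|$.

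*3) Column selection.* We use the following result [21, Theorem 3.5]. If $G\in\mathbb R^{m\times N}$ has rank $m$ and $m<k\le N$, there is a set $R$ of at most $k$ columns whose submatrix $G_R$ satisfies
$$
\sigma_m(G_R)\ge\frac{1-\sqrt{m/k}}{1+\sqrt{N/k}}\;\sigma_m(G),\tag{1}
$$
where $\sigma_m$ is the $m$th largest singular value.

## II. Problem statement

Let $\alpha\ge0$ and $\gamma>0$, and let $S\subset\mathcal V$ be the set of actuated followers. The followers obey
$$
\partial_tz_i=\partial_x^2z_i+\alpha z_i-\gamma\sum_jL_{ij}z_j+f,\qquad \partial_xz_i(0,t)=u_i(t),\quad\partial_xz_i(1,t)=0,
$$
with $u_i=0$ for $i\notin S$. The leader $z_l$ solves the same equation without coupling or input. This is the system of [1] with unit diffusivity and $g=-\gamma$. The errors $e_i=z_i-z_l$ satisfy
$$
\partial_te=\partial_x^2e+\alpha e-\gamma Le,\qquad \partial_xe(0,t)=u(t),\quad\partial_xe(1,t)=0.
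$$
We write $e(t)\in\mathcal H$ for the state and $e^0$ for its initial value.

Let $A\varphi=-\varphi''+\gamma L\varphi$ with homogeneous Neumann conditions. This operator is self-adjoint and nonnegative, with compact resolvent. Its form on $\mathbf H^1$ is $\mathfrak a[\varphi]=\|\varphi'\|^2+\gamma\langle L\varphi,\varphi\rangle$. Put $C_S\varphi=P_S\varphi(0)$. For every network,
$$
|C_S\varphi|^2\le\|\varphi\|^2+2\|\varphi\|\|\varphi'\|\le2\|(1+A)^{1/2}\varphi\|^2.\tag{2}
$$
For a locally square integrable input, the solution is
$$
e(t)=\exp(t(\alpha-A))e^0-\int_0^t\big[C_S\exp((t-\tau)(\alpha-A))\big]^*u(\tau)\,d\tau,\tag{3}
$$
with the integral understood weakly. It satisfies
$$
\frac d{dt}\langle e,\varphi\rangle=\langle e,(\alpha-A)\varphi\rangle-u^TC_S\varphi,\qquad\varphi\in\operatorname{dom}A.\tag{4}
$$

Our benchmark is centralized control. For $\omega\ge0$, let $J_\omega(S)$ be the infimum of the numbers $J$ such that every $e^0$ admits an input with
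$$
\int_0^\infty\exp(2\omega t)\big(\|e(t)\|^2+|u(t)|^2\big)dt\le J\|e^0\|^2.
$$
This input may depend on the whole graph and the whole initial state.

For $\Omega\ge0$, define the *defect* and the *margin* of $S$ by
$$
\operatorname{def}_\Omega(S)=\max_{\mu\in[0,\Omega]}\dim\big(\ker(A-\mu)\cap\ker C_S\big),
$$
$$
h_\Omega(S)=\inf_{\mu\in[0,\Omega]}\ \inf_{\varphi\in\operatorname{dom}A,\ \|\varphi\|=1}\big(\|(A-\mu)\varphi\|^2+|C_S\varphi|^2\big)^{1/2}.
$$
We call $S$ *$\Omega$-admissible* if its defect is zero. This is the Fattorini–Hautus test. It is equivalent to $h_\Omega(S)>0$, because a minimizing sequence is bounded in $\mathbf H^2$ and hence precompact in $\mathbf H^1$. The triangle inequality gives
$$
h_{\Omega+\eta}(S)\ge h_\Omega(S)-\eta,\qquad\eta\ge0.\tag{5}
$$

An actuated follower measures only $y_i(t)=e_i(0,t)$. A *block* of length $T$ consists of finitely many instants $t_b\in(0,T/2)$ and step functions $k_b$ compactly supported in $(T/2,T)$. Started at time $t'$, it applies
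$$
u_i(t'+t)=\sum_bk_b(t)\,y_i(t'+t_b),\qquad0\le t<T,\quad i\in S.\tag{6}
$$
A *clocked controller* is a sequence of blocks run back to back for all time. It is linear and causal, and it is the same at every node of $S$. Samples are taken while the input is off, so the closed loop is well defined by (3).

## III. A graph-independent controller

### A. Clocked controllers

**Theorem 1.** *For every $\alpha\ge0$ there is a clocked controller $\mathcal K$, depending only on $\alpha$, with the following property. For every graph, every $\gamma>0$, every $S$ and every $\omega\ge0$, these statements are equivalent:*

*(i) For every $e^0$, some input gives $\exp(\omega t)\|e(t)\|\to0$.*

*(ii) The set $S$ is $(\alpha+\omega)$-admissible.*

*(iii) There are $M,\sigma>0$ such that, under $\mathcal K$, all solutions satisfy*
$$
\|e(t)\|+|u(t)|\le M\exp(-(\omega+\sigma)t)\|e^0\|,\qquad t\ge0.\tag{7}
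$$

*Moreover, $h_{\alpha+\omega}(S)\ge1/(2J_\omega(S))$. If $h_{\alpha+\omega}(S)\ge h_0>0$, then (7) holds with $\sigma=h_0/4$ and with $M$ depending only on $\alpha,\omega,h_0$.*

The idea is that each follower records its error, splits the record according to decay rate, and replays each part through a matching filter. Since $A$ is self-adjoint and the sensors and actuators are collocated, the combined effect is close to a nonnegative operator on every graph.

**Lemma 1.** *For each integer $j\ge1$ there are a block of length $T_j\le1$ and a number $M_j\ge1$, depending only on $\alpha$ and $j$, such that in every network:*

*(a) $\|e(t)\|+|u(t)|\le M_j\|e^0\|$ for $0\le t<T_j$;*

*(b) if $0\le\Omega\le j$ and $h_\Omega(S)\ge1/j$, then $\|e(T_j)\|\le\exp\big((\alpha-\Omega+1/j)T_j\big)\|e^0\|$.*

*Proof.* Put $\kappa=1/(4j+8)$ and $T=T_j=\kappa/(2j^3)$.

*Step 1: an ideal correction.* Choose finitely many continuous functions $\chi_a$ on $[0,\infty)$, each supported in a subinterval of $[0,j+1]$ of length at most $1/(2j)$. We require $\sum_a\chi_a^2\le1$, with equality on $[0,j]$. Square roots of hat functions will do. Set
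$$
Q=\sum_a\big[C_S\chi_a(A)\big]^*C_S\chi_a(A).
$$
By (2), $0\preceq Q\preceq2(j+2)I$, so $\kappa Q\preceq I/2$.

Assume the hypotheses of (b), and let $\Pi$ be the spectral projection of $A$ for $[0,\Omega]$. If the support of $\chi_a$ contains a point $\mu\in[0,\Omega]$, then $\psi=\chi_a(A)\varphi$ satisfies $\|(A-\mu)\psi\|\le\|\psi\|/(2j)$. By the definition of the margin, $|C_S\psi|^2\ge\|\psi\|^2/(2j^2)$. Summing over these indices $a$ gives
$$
\kappa Q\succeq\frac{\kappa}{2j^2}\Pi=jT\,\Pi.
$$
On the other hand, $0\preceq\exp(-TA)\preceq\exp(-\Omega T)I+jT\,\Pi$. The self-adjoint operator $\exp(-TA)-\kappa Q$ therefore lies between $-I/2$ and $\exp(-\Omega T)I$. Since $\exp(-\Omega T)\ge1/2$,
$$
\|\exp(-TA)-\kappa Q\|\le\exp(-\Omega T).\tag{8}
$$

*Step 2: realization by a block.* Let $\mathcal E$ be the Banach space of continuous functions $g$ on $[0,\infty)$ with $\sqrt{1+\mu}\,g(\mu)\to0$ at infinity, normed by $\sup_\mu\sqrt{1+\mu}\,|g(\mu)|$. By (2), in every network,
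$$
\|C_Sg(A)\|\le\sqrt2\,\|g\|_{\mathcal E}.\tag{9}
$$
Consider the two families of functions of $\mu$
$$
\exp(t(\alpha-\mu)),\quad0<t<T/2,\qquad\text{and}\qquad\hat k(\mu)=\int_{T/2}^Tk(t)\exp((T-t)(\alpha-\mu))\,dt,
$$
where $k$ is a step function compactly supported in $(T/2,T)$.

Each family has dense span in $\mathcal E$. Indeed, a continuous functional on $\mathcal E$ is integration against $\sqrt{1+\mu}\,dm(\mu)$ for a finite signed measure $m$. If it annihilates either family, then $\int\exp(-t\mu)\sqrt{1+\mu}\,dm(\mu)=0$ for $0<t<T/2$. By analyticity this holds for all $t>0$, and uniqueness of the Laplace transform gives $m=0$.

We may thus approximate $\chi_a$ by a finite sum $g_a(\mu)=\sum_bc_{ab}\exp(t_b(\alpha-\mu))$, and $\kappa\exp(\alpha T)\chi_a$ by some $\hat k^a$. Use the block (6) with $k_b=\sum_ac_{ab}k^a$. By (3),
$$
e(T)=\Big(\exp(T(\alpha-A))-\sum_a\big[C_S\hat k^a(A)\big]^*C_Sg_a(A)\Big)e^0.
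$$
By (9), the approximations can be fixed independently of the network so that the operator in parentheses equals $\exp(\alpha T)\big(\exp(-TA)-\kappa Q+\Delta\big)$ with $\|\Delta\|\le T/(2j)$. By (8), its norm is at most $\exp((\alpha-\Omega)T)(1+T/j)$. This proves (b).

Finally, (9) bounds the samples, and hence $|u(t)|$, by a network-independent multiple of $\|e^0\|$. It also bounds $\|C_S\exp(-tA)\|$ by a constant times $t^{-1/2}$ on $(0,1]$. Then (3) gives (a). ∎

*Proof of Theorem 1.* The controller $\mathcal K$ runs in stages $j=1,2,\dots$ Stage $j$ repeats the $j$th block a fixed finite number of times, for a total duration of at least $1+(j+1)\log M_{j+1}$. Hence $M_j\le\exp(t/j)$ at every time $t$ of a stage $j\ge2$.

Suppose $h_{\alpha+\omega}(S)\ge h_0>0$. Put $\Omega=\alpha+\omega+h_0/2$ and $j_0=\lceil\max(2,\Omega,8/h_0)\rceil$. By (5), $h_\Omega(S)\ge h_0/2$. Each block of a stage $j\ge j_0$ therefore multiplies $\|e\|$ by at most $\exp(-(\omega+3h_0/8)T_j)$. Inside such a block, Lemma 1(a) costs a factor $M_j\le\exp(h_0t/8)$. The finitely many blocks before stage $j_0$ cost a factor depending only on $\alpha$ and $j_0$. This proves (7) with the stated constants, and hence (ii)⇒(iii).

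The implication (iii)⇒(i) is immediate. If (ii) fails, take an eigenfunction $\varphi$ with eigenvalue $\mu\le\alpha+\omega$ and $C_S\varphi=0$. By (4), $\langle e(t),\varphi\rangle=\exp((\alpha-\mu)t)\langle e^0,\varphi\rangle$ for every input, so (i) fails.

It remains to bound the margin when $J_\omega(S)<\infty$. Fix $J>J_\omega(S)$, $\mu\in[0,\alpha+\omega]$ and a unit vector $\varphi\in\operatorname{dom}A$. Put $\eta^2=\|(A-\mu)\varphi\|^2+|C_S\varphi|^2$. Start from $e^0=\varphi$ with an input of cost at most $J$, and set $w(t)=\exp(\omega t)\langle e(t),\varphi\rangle$. By (4) and the Cauchy–Schwarz inequality,
$$
\frac d{dt}w^2\ge-2\eta\exp(2\omega t)\big(\|e\|^2+|u|^2\big).
$$
Since $w(0)=1$ and $w$ is square integrable, integration gives $1\le2\eta J$. ∎

**Remark 1.** If $\omega$ and $h_0$ are known, one can repeat block $j_0$ forever. This gives a periodic controller with bounded gains that satisfies (7). Also, the proof uses only (2) and $A=A^*\succeq0$ for its estimates, so Theorem 1 holds for every symmetric positive semidefinite coupling matrix.

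### B. Time-invariant controllers

Now install at every node of $S$ the same controller with real proper transfer function $a/b$, where $a$ and $b$ are coprime polynomials:
$$
b(d/dt)\zeta_i=y_i,\qquad u_i=a(d/dt)\zeta_i.\tag{10}
$$
The controller may be unstable and of any order. We say that it synchronizes the network if $e(t)\to0$ for all initial states of the plant and the controllers. Let $\mathsf N(\mu)$ be the number of eigenvalues of $A$ strictly below $\mu$.

**Theorem 2.** *Let $\alpha,\gamma>0$. If the same controller (10) synchronizes two networks, with $s$ and $s'$ actuated followers and counting functions $\mathsf N$ and $\mathsf N'$, then*
$$
\Big|\frac{\mathsf N(\mu)}s-\frac{\mathsf N'(\mu)}{s'}\Big|\le1\qquad\text{for all }\mu\le\alpha.\tag{11}
$$
*Consequently, there are $\rho_0>0$ and $N_0$, depending only on $\alpha$ and $\gamma$, with the following property. If one controller (10) synchronizes both a ring and a square two-dimensional torus, each with at least $N_0$ nodes, then both actuated fractions are at least $\rho_0$.*

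*Proof.* The unactuated network is unstable, so $s,s'\ge1$. Put $\theta(\mu)=a(\alpha-\mu)/b(\alpha-\mu)$. For $\mu\le\alpha$ not a pole of $\theta$, consider the form on $\mathbf H^1$
$$
\mathfrak q_\mu[\varphi]=\mathfrak a[\varphi]-\mu\|\varphi\|^2+\theta(\mu)|C_S\varphi|^2.
$$
A nonzero vector in its kernel solves $-\varphi''+\gamma L\varphi=\mu\varphi$ with $\varphi'(0)=\theta C_S\varphi$ and $\varphi'(1)=0$. It would give the nondecaying closed-loop solution $e=\exp((\alpha-\mu)t)\varphi$. Hence $\mathfrak q_\mu$ is nondegenerate.

This form is represented by a compact perturbation of the identity that is norm-continuous in $\mu$. Its negative index $\iota(\mu)$ is therefore finite and constant between poles. For very negative $\mu$ we have $\iota(\mu)=0$, by (2) and the boundedness of $\theta$ at infinity.

Near a pole $\mu_0<\alpha$, consider instead the form on $\mathbf H^1\times\operatorname{ran}P_S$
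$$
\mathfrak a[\varphi]-\mu\|\varphi\|^2+2w^TC_S\varphi-|w|^2/\theta(\mu).
$$
It extends continuously to $\mu_0$. A nonzero kernel vector at $\mu_0$ solves the same differential equation with $C_S\varphi=0$, $\varphi'(0)=w$ and $\varphi'(1)=0$, so $\varphi\ne0$. It again gives a nondecaying closed-loop solution, with $\zeta=\exp((\alpha-\mu_0)t)\,w/a(\alpha-\mu_0)$. Thus this form is nondegenerate at $\mu_0$, and its index is constant nearby.

For $\mu\ne\mu_0$ the form equals $\mathfrak q_\mu[\varphi]-|w-\theta C_S\varphi|^2/\theta$. Its index is therefore $\iota(\mu)+s$ if $\theta>0$, and $\iota(\mu)$ if $\theta<0$. So the jump of $\iota/s$ at each pole is determined by the signs of $\theta$. It follows that $\iota(\mu)/s$ is the same for both networks.

The form $\mathfrak a-\mu\|\cdot\|^2$ has index $\mathsf N(\mu)$ and differs from $\mathfrak q_\mu$ by a semidefinite form of rank at most $s$. Hence $\mathsf N/s-\iota/s$ lies in $[0,1]$ when $\theta\ge0$, and in $[-1,0]$ when $\theta<0$. This proves (11) away from the poles. Left continuity of the counting functions covers the poles.

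For $0<\mu<\min(\alpha,\pi^2)$, $\mathsf N(\mu)$ counts the eigenvalues of $L$ below $\mu/\gamma$. As $N\to\infty$, the ratio $\mathsf N(\mu)/N$ tends to a limit $F_1(\mu)$ for rings and $F_2(\mu)$ for tori. As $\mu\to0$, we have $F_1(\mu)\sim\sqrt{\mu/\gamma}/\pi$ and $F_2(\mu)\sim\mu/(4\pi\gamma)$. We can therefore fix $\mu_1,\mu_2$ such that the matrix $(F_k(\mu_j))$ is invertible. For large graphs, (11) at these two points bounds both $N/s$ and $N'/s'$. ∎

## IV. Conditions for scalable synchronization

By Theorem 1, size-independent performance amounts to a size-independent margin. An admissible set can have an arbitrarily small margin. The next result repairs this with an arbitrarily small fraction of the nodes.

**Theorem 3.** *Let $\Omega\ge0$ and $\gamma,d,\varepsilon>0$. There are $\delta,h_0>0$, depending only on these four numbers, with the following property. For every graph of average degree at most $d$ and every $S$ with $\operatorname{def}_\Omega(S)\le\delta N$, there is $S'\supset S$ such that*
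$$
|S'|\le|S|+\varepsilon N,\qquad h_\Omega(S')\ge h_0.
$$
*In particular, taking $\Omega=\alpha+\omega$, every $(\alpha+\omega)$-admissible set has such an enlargement on which $\mathcal K$ achieves (7), with $M$ and $\sigma$ depending only on $\alpha,\omega,\gamma,d,\varepsilon$.*

The proof occupies Subsections A to C. We may assume $\varepsilon\le1$. The symbol $\lesssim$ hides constants that depend on the fixed parameters, but never on $N$, the matrix, the actuated set or $\mu$.

Fix an integer $r\ge1$ with $r^2\pi^2\ge2\Omega+1$. For $\mu\in[0,\Omega]$ and $0\le n<r$, put
$$
\lambda_n=\lambda_n(\mu)=(\mu-n^2\pi^2)/\gamma.
$$
These numbers are uniformly bounded and at least $\pi^2/\gamma$ apart. For a symmetric $N\times N$ matrix $Z$ and $\xi=(\xi_0,\dots,\xi_{r-1})\in(\mathbb R^N)^r$, define
$$
H^Z_{\mu,S}(\xi)=\sum_n|(Z-\lambda_n)\xi_n|^2+|P_S\bar\xi|^2,\qquad\bar\xi=\sum_n\xi_n.
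$$
This form increases with $S$, and
$$
\big|H^Z_{\mu,S}(\xi)^{1/2}-H^Z_{\mu',S}(\xi)^{1/2}\big|\le|\mu-\mu'|\,|\xi|/\gamma.\tag{12}
$$

**Lemma 2.** *We have $\operatorname{def}_\Omega(S)=\max_{\mu\in[0,\Omega]}\dim\ker H^L_{\mu,S}$. If $H^L_{\mu,S}\ge c>0$ for all $\mu\in[0,\Omega]$, then $h_\Omega(S)$ has a positive lower bound depending only on $c,\gamma,\Omega$.*

*Proof.* Write $\varphi(x)=\sum_{n<r}\xi_n\cos(n\pi x)+\psi(x)$, where $\psi$ contains the remaining cosine modes. On those modes $A-\mu\succeq(1+A)/2$, so (2) gives $\|\psi\|+|C_S\psi|\lesssim\|(A-\mu)\psi\|$. Furthermore, $C_S\varphi=P_S\bar\xi+C_S\psi$, and $A-\mu$ acts on $\xi_n$ as $\gamma(L-\lambda_n)$. This identifies the two kernels and gives
$$
\|\psi\|^2+H^L_{\mu,S}(\xi)\lesssim\|(A-\mu)\varphi\|^2+|C_S\varphi|^2.
$$
The second claim follows. ∎

### A. Fully controlled case

**Lemma 3.** *There is $c_0\in(0,1]$ such that $H^Z_{\mu,\mathcal V}\ge c_0$ for every symmetric $Z$ and every $\mu\in[0,\Omega]$.*

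*Proof.* Diagonalizing $Z$ reduces the claim to $N=1$. Then at most one $n$ satisfies $|Z-\lambda_n|<\pi^2/(2\gamma)$. The first sum in $H$ controls all the other components, and $\bar\xi$ then controls the remaining one. ∎

Combined with (1), this lets us remove a few small eigenvalues with proportionally few actuators. Put $c_1=c_0/(66r)$.

**Lemma 4.** *Let $W\ge0$ be a quadratic form on a Euclidean space $\mathcal X$. Let $B:\mathcal X\to\mathbb R^N$ be linear, with $|B\xi|^2\le r|\xi|^2$ and $W(\xi)+|B\xi|^2\ge c_0|\xi|^2$. Suppose that $W$ has at most $\delta N$ eigenvalues below $\tau$, where $0<\delta\le1/4$ and $0<\tau\le c_0/2$. Then there is $R\subset\mathcal V$ with $|R|\le4\delta N$ and*
$$
W(\xi)+|P_RB\xi|^2\ge2c_1\tau\delta|\xi|^2.
$$
*For $W=H^Z_{\mu,S}$ and $B\xi=\bar\xi$, this gives $H^Z_{\mu,S\cup R}\ge c_1\tau\delta$.*

*Proof.* Let $Y$ be the spectral subspace of $W$ below $\tau$. If $Y=\{0\}$, take $R=\emptyset$. Otherwise $k=4\lfloor\delta N\rfloor$ satisfies $\max(4\dim Y,2\delta N)\le k\le N$. On $Y$ we have $|By|^2\ge c_0|y|^2/2$. Applying (1) to the transpose of $B|_Y$ gives $R$ with $|R|\le k$ and $|P_RBy|^2\ge c_0\delta|y|^2/16$ on $Y$.

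For $\xi=y+z$ with $y\in Y$ and $z\perp Y$, we get
$$
|z|^2\le W(\xi)/\tau,\qquad c_0\delta|y|^2/16\le2|P_RB\xi|^2+2r|z|^2.
$$
These inequalities give the first claim. In the special case, the hypotheses on $B$ follow from Lemma 3, and $W(\xi)+|P_R\bar\xi|^2\le2H^Z_{\mu,S\cup R}(\xi)$. ∎

### B. Partially controlled case: bounded degree

A boundary sensor sees only the sum $\bar\xi$ of the spatial modes. A ball of sensors separates them.

**Lemma 5.** *Let $Z$ be $D$-bounded, $\Gamma\subset\mathcal V$ and $\Gamma'=\Gamma^{[r-1]}$. Then, for every $n$,*
$$
|P_\Gamma\xi_n|\lesssim|P_{\Gamma'}\bar\xi|+\sum_{n'}|P_{\Gamma'}(Z-\lambda_{n'})\xi_{n'}|.
$$

*Proof.* Let $p$ be the polynomial of degree less than $r$ that equals $1$ at $\lambda_n$ and $0$ at the other $\lambda_{n'}$. Put $g_{n'}(\lambda)=(p(\lambda)-p(\lambda_{n'}))/(\lambda-\lambda_{n'})$. Then
$$
\xi_n=p(Z)\bar\xi-\sum_{n'}g_{n'}(Z)(Z-\lambda_{n'})\xi_{n'}.
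$$
These polynomials have uniformly bounded coefficients. Also, $P_\Gamma g(Z)=P_\Gamma g(Z)P_{\Gamma'}$ whenever $\deg g<r$. ∎

The next lemma shows that a sparse set observes, in boundedly many steps, everything except eigenvalues of low algebraic degree.

**Lemma 6.** *Let $Z$ be $D$-bounded, let $m\ge2$ be an integer, and put $k=(D+2)m$. There is $R\subset\mathcal V$ with $|R|\le N/m$ such that*
$$
U=\{v\in\mathbb R^N:P_RZ^jv=0\text{ for }0\le j<k\}
$$
*is $Z$-invariant and every eigenvalue of $Z|_U$ has degree less than $m$ over $\mathbb Q$.*

*Proof.* Let $\mathbf b_i$ be the standard basis vectors. Choose $R$ maximal such that the $m|R|$ vectors $Z^j\mathbf b_i$, with $i\in R$ and $0\le j<m$, are independent. Then $|R|\le N/m$. By maximality, for each $i\in\mathcal V$ there is a monic polynomial $p_i$ of degree less than $m$ such that $p_i(Z)\mathbf b_i$ lies in their span. Since all these vectors are integral, $p_i$ can be taken rational. For $i\in R$, take $p_i=1$.

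Let $v\in U$ and $a_i(j)=(Z^jv)_i$, and let $\mathsf E$ be the forward shift on sequences. For $0\le j\le k-m$,
$$
(p_i(\mathsf E)a_i)(j)=v^TZ^jp_i(Z)\mathbf b_i=0.\tag{13}
$$
Let $\tilde a_i$ be the solution of $p_i(\mathsf E)\tilde a_i=0$ whose first $\deg p_i$ terms are those of $a_i$. By (13), $\tilde a_i(j)=a_i(j)$ for $j\le(D+1)m$.

Consider the sequence $\mathsf E\tilde a_i-\sum_lZ_{il}\tilde a_l$. It vanishes for $j<(D+1)m$. It involves at most $D+1$ of the sequences $\tilde a_l$, so it satisfies a monic recurrence of order less than $(D+1)m$. It is therefore identically zero.

It follows that $\tilde a_i(j)=(Z^jv)_i$ for all $i$ and $j$. Since $\tilde a_i=0$ for $i\in R$, we get $P_RZ^jv=0$ for all $j$. Thus $U$ is invariant. If $v\in U$, $Zv=\lambda v$ and $v_i\ne0$, then (13) gives $p_i(\lambda)=0$. ∎

We also need the determinant argument of [18], [19].

**Lemma 7.** *Let $K\subset\mathbb R$ be a number field of degree $g$. Let $W\succeq0$ be a $p\times p$ matrix whose entries are algebraic integers in $K$. Suppose that the images of $W$ under all embeddings of $K$ in $\mathbb C$ have norm at most $b$, where $b\ge1$. For $0<\tau<1$, at most $gp\log b/\log(1/\tau)$ eigenvalues of $W$ lie in $(0,\tau)$.*

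*Proof.* Up to sign, the product of the nonzero eigenvalues is the lowest nonzero coefficient of the characteristic polynomial. It is a nonzero algebraic integer in $K$, and its conjugates have modulus at most $b^p$. Its field norm has modulus at least one, so the product is at least $b^{-(g-1)p}$. If $k$ eigenvalues lie in $(0,\tau)$, the product is at most $\tau^kb^p$. ∎

**Proposition 1.** *For every $D$ and $\varepsilon\in(0,1]$ there are $\delta,c>0$ with the following property. Let $Z$ be $D$-bounded, and suppose that $\dim\ker H^Z_{\mu,S}\le\delta N$ for all $\mu\in[0,\Omega]$. Then there is $S'\supset S$ with $|S'\setminus S|\le\varepsilon N$ and $H^Z_{\mu,S'}\ge c$ for all $\mu\in[0,\Omega]$.*

*Proof.* Put $\eta=\varepsilon/(4(D+1)^r)$ and $m=\lceil1/\eta\rceil$. Let $\Lambda$ be the set of algebraic integers of degree less than $m$ whose conjugates all lie in $[-D,D]$. Their minimal polynomials have bounded integer coefficients, so $\Lambda$ is finite. Define
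$$
q(\lambda)=\prod_{\lambda'\in\Lambda}(\lambda-\lambda'),\qquad\mathcal M=\{\mu\in[0,\Omega]:\lambda_n(\mu)\in\Lambda\text{ for some }n\}.
$$
The set $\mathcal M$ is finite and contains $0$. Put $\delta=\varepsilon/(16|\mathcal M|)$. None of these objects depends on $Z$ or $N$.

*Step 1: frequencies outside $\mathcal M$.* Apply Lemma 6, and call its set $R_0$. The eigenvalues of $Z$ are algebraic integers, and their conjugates are again eigenvalues. Hence the spectrum of $Z|_U$ lies in $\Lambda$. The symmetric matrix $q(Z)$ vanishes on $U$, so its range lies in $U^\perp$.

The integer matrix $W=\sum_{j<k}Z^jP_{R_0}Z^j$ has kernel $U$ and norm at most $kD^{2k}$. By Lemma 7, its restriction to $U^\perp$ has at most $\eta N/4$ eigenvalues below a fixed $\tau\in(0,c_0/2]$. Apply Lemma 4 on $U^\perp$, with $B$ the inclusion. We obtain $R\supset R_0$ with $|R|\le2\eta N$ and
$$
|q(Z)v|^2\lesssim\sum_{j<k}|P_RZ^jq(Z)v|^2,\qquad v\in\mathbb R^N.
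$$
For a fixed polynomial $p$ and bounded $\lambda$, we have $|(p(Z)-p(\lambda))v|\lesssim|(Z-\lambda)v|$. Therefore
$$
|q(\lambda)|\,|v|\lesssim|(Z-\lambda)v|+|P_Rv|.
$$
Set $S_1=S\cup R^{[r-1]}$, which adds at most $\varepsilon N/2$ nodes. Lemma 5 now gives, for all $\mu$ and $n$,
$$
q(\lambda_n(\mu))^2|\xi_n|^2\lesssim H^Z_{\mu,S_1}(\xi).\tag{14}
$$

*Step 2: frequencies in $\mathcal M$.* Fix $\mu\in\mathcal M$ and write $H=H^Z_{\mu,S_1}$. Let $\mathcal X_\mu$ consist of the vectors $\xi$ with $\xi_n=0$ whenever $\lambda_n(\mu)\notin\Lambda$.

The matrix of $H$ on $\mathcal X_\mu$ has entries in the ring of integers of $\mathbb Q(\Lambda)$. Its conjugates have norm at most $4D^2+r$, and its kernel has dimension at most $\delta N$. By Lemma 7, there is a subspace $\mathcal X'\subset\mathcal X_\mu$ of codimension at most $2\delta N$ on which $|\xi'|^2\lesssim H(\xi')$.

Let $\xi=\xi'+\xi''$ with $\xi'\in\mathcal X'$ and $\xi''\perp\mathcal X_\mu$. Since $\mathcal M$ is finite, (14) gives $|\xi''|^2\lesssim H(\xi)$. Hence
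$$
|\xi'|^2\lesssim H(\xi')\le2H(\xi)+2H(\xi'')\lesssim H(\xi).
$$
By the min–max principle, $H$ has at most $2\delta N$ eigenvalues below a fixed positive number. Lemma 4 makes it uniformly positive after adding at most $8\delta N$ nodes.

Doing this for every $\mu\in\mathcal M$ adds at most $\varepsilon N/2$ nodes. We obtain $S'\supset S_1$ and a constant $c_2>0$ with $H^Z_{\mu,S'}\ge c_2$ on $\mathcal M$.

*Step 3: all frequencies.* By (12), $H^Z_{\mu,S'}\ge c_2/4$ when $\operatorname{dist}(\mu,\mathcal M)<\gamma\sqrt{c_2}/2$. The rest of $[0,\Omega]$ is a fixed compact set on which no $q(\lambda_n(\mu))$ vanishes. There (14) gives the required bound. ∎

### C. Partially controlled case: bounded average degree

*Proof of Theorem 3.* The last assertion follows from the first and Theorem 1. Suppose that the first fails. Then for each $\ell\ge1$ there are a graph of average degree at most $d$ and a set $S$ with $\operatorname{def}_\Omega(S)\le N/\ell$, all of whose enlargements by at most $\varepsilon N$ nodes have margin below $1/\ell$. We suppress the index $\ell$ where possible.

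Necessarily $N\to\infty$. Otherwise one pair consisting of a graph and a set would occur infinitely often, and it would have both defect zero and margin zero.

*Step 1: two kinds of hubs.* We use the standard subsequence splitting argument for bounded sequences in $L^1$. Along a subsequence,
$$
a(k)=\lim_{\ell\to\infty}\frac1N\sum_{\deg i\le k}\deg i
$$
exists for every integer $k$, and it increases to some $a_\infty\le d$. Choose $k_\ell\to\infty$ so slowly that $N^{-1}\sum_{\deg i\le k_\ell}\deg i\to a_\infty$.

Let $Z$ be obtained from $L$ by setting to zero the rows and columns of the nodes of degree above $k_\ell$. There are at most $dN/k_\ell$ such nodes, so $\operatorname{rank}(L-Z)=o(N)$. Consequently, for all $\mu$ and all sets $\tilde S$,
$$
H^L_{\mu,\tilde S}=H^Z_{\mu,\tilde S}\quad\text{on a common subspace of codimension }o(N).\tag{15}
$$

From now on, distances refer to the graph of $Z$, and degrees to the original graph. For every set $X$ and every $k$,
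$$
|X^{[1]}|\le(k+1)|X|+\sum_{k<\deg i\le k_\ell}\deg i.
$$
Thus $\limsup|X|/N\le\rho$ implies $\limsup|X^{[1]}|/N\le\inf_k\big((k+1)\rho+a_\infty-a(k)\big)$. This bound tends to zero with $\rho$.

Apply this observation $2r+1$ times to $X=\{i:\deg i>D\}$, which has at most $dN/D$ nodes. We can fix $D$ such that $|X^{[2r+1]}|\le\varepsilon N/3$ for large $\ell$. Let $Z'$ be obtained from $Z$ by setting to zero the rows and columns in $X$. Then $Z'$ is $2D$-bounded, and $Z-Z'$ is supported in $X^{[1]}\times X^{[1]}$.

*Step 2: isolating the hubs.* We claim that, whenever $\tilde S\supset X^{[2r+1]}$,
$$
H^{Z'}_{\mu,\tilde S}\lesssim H^Z_{\mu,\tilde S},\qquad\ker H^{Z'}_{\mu,\tilde S}\subset\ker H^Z_{\mu,\tilde S}.\tag{16}
$$
Let $\tilde Z$ be either $Z$ or $Z'$, and let $\Gamma$ be the set of nodes at distance $r+1$ or $r+2$ from $X$. Then $\Gamma^{[r-1]}\subset\tilde S\setminus X^{[1]}$, and on this set the rows of $Z$ and $Z'$ agree. Lemma 5, applied to $Z'$, gives $|P_\Gamma\xi_n|^2\lesssim H^{\tilde Z}_{\mu,\tilde S}(\xi)$.

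Put $P=P_{X^{[r+1]}}$. The commutator $[\tilde Z,P]$ equals $[Z',P]P_\Gamma$ and has norm at most $4D$. Moreover,
$$
(\tilde Z-\lambda_n)P\xi_n=P(\tilde Z-\lambda_n)\xi_n+[\tilde Z,P]\xi_n.
$$
Lemma 3 needs no bound on $\tilde Z$. Applied to $(P\xi_n)_n$, it yields
$$
\sum_n|P\xi_n|^2\lesssim H^{\tilde Z}_{\mu,\tilde S}(\xi).\tag{17}
$$

Outside $X^{[1]}$, the vectors $(Z'-\lambda_n)\xi_n$ and $(Z-\lambda_n)\xi_n$ agree. On $X^{[1]}$, the first has norm $\lesssim|P\xi_n|$. So (17) with $\tilde Z=Z$ gives the first part of (16). If $H^{Z'}_{\mu,\tilde S}(\xi)=0$, then (17) with $\tilde Z=Z'$ gives $P\xi_n=0$, and hence $Z\xi_n=Z'\xi_n$. This gives the second part.

*Step 3: returning to $L$.* Let $S_1=S\cup X^{[2r+1]}$. By Lemma 2, (15) and (16), $\dim\ker H^{Z'}_{\mu,S_1}=o(N)$ uniformly in $\mu$. For large $\ell$, Proposition 1 applies to $Z'$ with $\varepsilon/3$. Together with (16), it gives $S_2\supset S_1$ with $|S_2\setminus S_1|\le\varepsilon N/3$ and $H^Z_{\mu,S_2}\ge\tau$ for all $\mu$. Here $\tau\in(0,c_0/2]$ is independent of $\ell$. By (15), $H^L_{\mu,S_2}$ has only $o(N)$ eigenvalues below $\tau$.

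Fix $\delta'\in(0,1/4]$ so small that
$$
4\delta'\Big(1+\frac{\Omega}{\gamma\sqrt{c_1\tau\delta'}}\Big)\le\frac\varepsilon3.
$$
Choose at most $1+\Omega/(\gamma\sqrt{c_1\tau\delta'})$ points of $[0,\Omega]$ such that every $\mu\in[0,\Omega]$ is within $\gamma\sqrt{c_1\tau\delta'}/2$ of one of them. For large $\ell$, apply Lemma 4 with $\delta'$ at each of these points. This adds at most $\varepsilon N/3$ nodes.

The resulting set $S'$ satisfies $|S'\setminus S|\le\varepsilon N$. By (12), $H^L_{\mu,S'}\ge c_1\tau\delta'/4$ for all $\mu\in[0,\Omega]$. Lemma 2 then bounds $h_\Omega(S')$ below independently of $\ell$, a contradiction. ∎

### D. The critical actuated fraction

Fix $\alpha$ and $\gamma$, and let $\mathcal G_\ell$ be graphs with $N_\ell\to\infty$. Call a sequence of actuated sets $S_\ell$ *scalable* if $\sup_\ell J_0(S_\ell)<\infty$. By Theorem 1, this is equivalent to $\inf_\ell h_\alpha(S_\ell)>0$. It is also equivalent to $\mathcal K$ achieving (7), for $\omega=0$, with constants independent of $\ell$. The critical fraction
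$$
\rho^*=\inf\Big\{\limsup_\ell|S_\ell|/N_\ell:\ (S_\ell)\text{ is scalable}\Big\}
$$
is therefore the same for centralized control and for $\mathcal K$. Let $s_{\min}(\mathcal G)$ be the smallest size of an $\alpha$-admissible set. Such sets exist by Lemmas 2 and 3.

**Theorem 4.** *If the graphs $\mathcal G_\ell$ have bounded average degree, then*
$$
\rho^*=\limsup_\ell s_{\min}(\mathcal G_\ell)/N_\ell.
$$
*If, in addition, the empirical eigenvalue distributions of their Laplacians converge weakly to $\nu$, then*
$$
\sup_{0\le\lambda\le\alpha/\gamma}\nu(\{\lambda\})\ \le\ \rho^*\ \le\sum_{0\le\lambda\le\alpha/\gamma}\nu(\{\lambda\}).\tag{18}
$$
*In that case, $\rho^*=0$ if and only if $\nu$ has no atom in the unstable band $[0,\alpha/\gamma]$.*

*Proof.* Scalable sets are admissible, and Theorem 3 gives the reverse inequality in the first formula.

Let $\lambda\in[0,\alpha/\gamma]$, and suppose that $\limsup|S_\ell|/N_\ell<\nu(\{\lambda\})$. For every $\eta>0$ and all large $\ell$, more than $|S_\ell|$ eigenvalues of $L$ lie within $\eta$ of $\lambda$. Some unit vector $v$ in their spectral subspace vanishes on $S_\ell$. Testing with $\varphi\equiv v$ and $\mu=\gamma\lambda$ gives $h_\alpha(S_\ell)\le\gamma\eta$. So the sequence is not scalable, which proves the lower bound.

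For the upper bound, fix $\varepsilon>0$ and take $\delta$ from Theorem 3 with $\Omega=\alpha$. Let $F$ be the finite set of atoms in $[0,\alpha/\gamma]$ of mass at least $\delta/r$. Choose a closed neighborhood $F'$ of $F$ with $\nu(F')\le\nu(F)+\varepsilon$. Let $Y$ be the spectral subspace of $L$ for $F'$, and choose $S_\ell$ of size $\dim Y$ such that $P_{S_\ell}$ is injective on $Y$. Then $\limsup|S_\ell|/N_\ell\le\nu(F)+\varepsilon$.

For large $\ell$, every eigenvalue in $[0,\alpha/\gamma]\setminus F'$ has multiplicity at most $\delta N_\ell/r$. Otherwise a subsequence of such eigenvalues would converge to an atom outside $F$ of mass at least $\delta/r$.

A vector $\xi\in\ker H^L_{\mu,S_\ell}$ is determined by its components with $\lambda_n\notin F'$. Indeed, if these vanish, then $\bar\xi\in Y$ and $P_{S_\ell}\bar\xi=0$, so $\bar\xi=0$. Since the $\xi_n$ lie in distinct eigenspaces, $\xi=0$. Hence $\operatorname{def}_\alpha(S_\ell)\le\delta N_\ell$ for large $\ell$.

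Apply Theorem 3 to these graphs, and actuate all nodes of the finitely many others. This gives $\rho^*\le\nu(F)+2\varepsilon$, and $\varepsilon$ is arbitrary. ∎

## V. Examples

*1) Lattices and regular graphs.* Rings and tori $(\mathbb Z/p\mathbb Z)^k$ of fixed dimension $k$ have atomless limiting spectral measures. So do regular graphs of fixed degree at least two with $o(N)$ cycles of each fixed length [22]. This class includes graphs of growing girth and typical random regular graphs. For all these families, $\rho^*=0$ for every $\alpha\ge0$ and $\gamma>0$. By Theorem 2, when $\alpha>0$, no single controller (10) matches this on rings and tori together.

For comparison, under the protocol of [1] the vector of spatial means evolves with the matrix $\alpha I-\gamma L-kP_S$. Test this matrix on the indicator of $\mathcal V\setminus S$. If the maximum degree is at most $D$, stability requires $s/N\ge\alpha/(\alpha+\gamma D)$, whatever the gain $k$.

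*2) A discontinuous threshold.* Insert one node in the middle of every edge of the $p\times p$ torus. The resulting Lieb lattice has $3p^2$ nodes. Its Laplacian spectrum consists of $p^2$ copies of $2$, together with
$$
3\pm\sqrt{5+2\cos(2\pi j/p)+2\cos(2\pi k/p)},\qquad0\le j,k<p.
$$
The only limiting atom is at $2$, with mass $1/3$. By (18), $\rho^*=0$ for $\alpha<2\gamma$, and $\rho^*=1/3$ for $\alpha\ge2\gamma$.

*3) The term $\varepsilon N$ cannot be replaced by $o(N)$.* On a ring, any $2r$ consecutive nodes are $\Omega$-admissible. Indeed, by Lemma 5, each component of a kernel vector vanishes at two adjacent nodes, and hence everywhere. However, a set of size $o(N)$ misses an arc whose length tends to infinity. A slowly varying unit vector $v$ supported on that arc has $|Lv|\to0$, so the margin tends to zero.

*4) The degree assumption cannot be dropped.* Take the complement of the path on $p\ge5$ nodes. Its Laplacian has the same eigenvectors $w$ as that of the path. Its eigenvalues $\vartheta$ are simple, and all but one exceed $p-4$.

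Attach a leaf to each node, so that $N=2p$. The new eigenvectors are $((1-\lambda)w,w)$, where $(\vartheta+1-\lambda)(1-\lambda)=1$. All eigenvalues are simple, and no eigenvector vanishes at the leaf attached to an end of the path. For $\gamma\le\Omega<\pi^2$, this one leaf is therefore $\Omega$-admissible. Yet $p-1$ eigenvalues lie within $O(1/p)$ of $1$, so every set of fewer than $N/2-1$ nodes has margin $O(1/N)$.

## VI. Conclusion and future outlook

For linear parabolic agents coupled through unweighted undirected graphs of bounded average degree, size-independent performance and fully local, graph-independent control together require no larger critical actuated fraction than the Fattorini–Hautus test. When the spectral distributions converge, the only obstruction to a zero critical fraction is an atom in the unstable band.

These are existence results. The constants are not explicit and may be very large, and the placement of the additional actuators uses the graph. The controller assumes exact measurements and a common clock. Sharp bounds on its gains, tolerance to clock offsets, directed coupling and nonlinear agents are not addressed here.
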